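\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Sset}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{\LARGE \bf An Elementary Proof of the Semidefinite Reformulation of Wasserstein Regret Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Al Taha, Yan, and Bitar showed that minimizing the worst-case expected regret of a linear controller over a type-2 Wasserstein ball is equivalent to a semidefinite program. Their proof rests on a general strong duality theorem for Wasserstein distributionally robust optimization. This paper gives a self-contained proof that expands one square, applies the intermediate value theorem once, and takes Schur complements. The main step is an explicit curve of affine images of the nominal distribution, which always contains a feasible point whose duality gap equals a prescribed $\eps>0$. The argument uses no duality theorem, moment bound, differentiation, or case distinction. It applies to every symmetric quadratic form and every nominal distribution with finite second moments, so the absolute continuity and eigenvalue hypotheses of the original results are not needed. The known worst-case distribution follows from the same square.
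\end{abstract}

\section{Introduction} \label{sec:intro}

Regret optimal control judges a causal controller by how much more it pays than a controller that sees all disturbances in advance \cite{sabag,goel}. Al Taha, Yan, and Bitar \cite{ayb} introduced a distributionally robust version, in which an adversary selects the law of the disturbance from a type-2 Wasserstein ball. Their main result \cite[Theorem 4]{ayb} converts the design problem into a semidefinite program (SDP). The framework has since been carried over to output feedback \cite{hajar,yanscherer} and to infinite horizons \cite{kargin}.

The substance of this result is a formula for the worst-case expectation of a quadratic form \cite[Theorem 2]{ayb}. Formulas of this kind have been reached by two routes. The first, taken in \cite{ayb,yanscherer}, invokes the strong duality theorem of Gao and Kleywegt \cite{gao} (see also \cite{blanchet}) and then determines where the dual function is finite. The shortest proof of general duality that we know, by Zhang, Yang, and Gao \cite{zhang}, shows that the worst-case value is concave in the transport budget, applies the Legendre transform twice, and interchanges a supremum with an expectation.

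The second route passes to moments through Gelbrich's inequality \cite{gelbrich}, solves a matrix optimization problem, and realizes its solution by a distribution in the ball. See \cite[Theorem 16]{kuhn} and the recent work \cite{nylof}, both for elliptical nominal distributions. Nietert and Kuhn \cite[Lemma C.1]{nietert} prove a matrix duality lemma of this type that allows rank deficiency, by an argument in the style of the S-lemma.

\paragraph*{Summary of contributions}
We prove Theorems 2, 3, and 4 of \cite{ayb} without either route. They appear below, with fewer hypotheses, as Theorems \ref{thm:dual}, \ref{thm:worst}, and \ref{thm:sdp}. We write the duality gap as a budget term plus a square, and exhibit a curve of distributions along which the square is constantly equal to $\eps$. The intermediate value theorem then gives a feasible point of the curve at which the budget term is zero.

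Several ingredients are borrowed. The linear part of the curve is the map in \cite[Theorem 3]{ayb}. Proving duality by constructing nearly worst-case distributions is the strategy of \cite{gao}. The gap identity, and the idea of spending unused budget along an extreme eigenvector, are familiar from the trust-region subproblem, in particular from Mor\'e and Sorensen \cite{more}. What we add is to work directly with random vectors and to scale the eigenvector step so that one argument covers all data, degenerate or not. The contribution is this proof. The weakening of the hypotheses is a by-product, and could also be obtained from \cite{gao} by a limiting argument.

Section \ref{sec:form} recalls the control problem, and Section \ref{sec:example} previews the construction on a scalar system. Section \ref{sec:main} contains the theorems and their proofs. Section \ref{sec:concl} concludes.

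\subsubsection*{Notation}
We write $\Sset^n$ for the symmetric $n\times n$ matrices and $\Sset^n_+$ for the positive semidefinite ones, with the usual orders $\succeq$ and $\succ$. The Euclidean norm is $\|x\|$, and $\|x\|_A^2:=x^\top Ax$. The set $\Mcal(\Rset^n)$ consists of the Borel probability measures on $\Rset^n$ whose second moments are finite.

\section{Problem Formulation} \label{sec:form}

\subsection{System Model}
The setting is that of \cite{ayb}. The state $x_t\in\Rset^n$ and input $u_t\in\Rset^m$ obey
\[
x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad t=0,\dots,T-1.
\]
Stack the states into $x\in\Rset^{N_x}$ and the inputs into $u\in\Rset^{N_u}$, where $N_x=n(T+1)$ and $N_u=mT$, and put $w:=(x_0,w_0,\dots,w_{T-1})$. Then $x=Fu+Gw$ for matrices $F$ and $G$ determined by the dynamics. Given $Q\succeq0$ and $R\succ0$, the cost is
\[
J(u,w):=x^\top Qx+u^\top Ru.
\]
Controllers have the form $u=Kw$ with $K\in\Kcal$. Here $\Kcal$ is the space of block lower triangular matrices for which $u_t$ depends only on $x_0,w_0,\dots,w_{t-1}$.

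\subsection{Minimax Regret Optimal Control}
Set $D:=R+F^\top QF\succ0$ and $K^\star:=-D^{-1}F^\top QG$. Substituting $x=Fu+Gw$ shows that $J(u,w)-\|u-K^\star w\|_D^2$ does not depend on $u$. The regret of $K$ is therefore
\begin{align}
\Rcal(K,w)&:=J(Kw,w)-\min_u J(u,w) \nonumber\\
&\phantom{:}=w^\top(K-K^\star)^\top D(K-K^\star)w. \label{eq:regret}
\end{align}
For a set $\Pcal$ of distributions of $w$, the \emph{minimax regret optimal control} (MROC) problem is
\begin{equation} \label{eq:mroc}
\inf_{K\in\Kcal}\ \sup_{P\in\Pcal}\ \E_P[\Rcal(K,w)].
\end{equation}

\section{Motivating Example} \label{sec:example}
This section explains where the construction comes from. The proofs do not depend on it.

\subsection{System Description}
Take the one-step system $x_1=x_0+u_0+w_0$ of \cite[Section III]{ayb}, with cost $2x_1^2+2u_0^2$. The controller $u_0=-x_0/2$ has regret $w_0^2$. Suppose that $w_0$ nominally has mean zero and variance $\sigma^2$, and that an adversary may replace it by any $z$ with $\E(z-w_0)^2\le r^2$, where $r>0$.

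\subsection{Discussion}
Charge the adversary a price $\gamma>1$ per unit of squared displacement. Its best response is the dilation $z=\gamma w_0/(\gamma-1)$, which gives the upper bound $\gamma r^2+\gamma\sigma^2/(\gamma-1)$ on the expected regret. The dilation spends $\sigma^2/(\gamma-1)^2$. If $\sigma>0$, some price exhausts the budget and the bound is attained. If $\sigma=0$, no dilation moves any mass, and this reasoning fails.

Now follow the dilation by a shift of size $\sqrt{\eps/(\gamma-1)}$. At every price, the shift lowers the adversary's net payoff by exactly $\eps$. The amount spent becomes
\[
\frac{\sigma^2}{(\gamma-1)^2}+\frac{\eps}{\gamma-1},
\]
which takes the value $r^2$ whether or not $\sigma$ vanishes. At that price the upper bound is met to within $\eps$. The general proof makes the same shift along a top eigenvector.

\section{Tractable Convex Reformulation} \label{sec:main}

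We first evaluate the inner supremum in \eqref{eq:mroc} for an arbitrary quadratic form. The worst-case distribution and the SDP then follow in a few lines each.

\subsection{Strong Duality for Worst-Case Expectations}

\begin{defn}[Wasserstein Ball] \rm
For $P,P_0\in\Mcal(\Rset^{N_x})$, let $W_2(P,P_0)^2$ be the infimum of $\E\|z-w\|^2$ over all couplings, that is, all random pairs $(z,w)$ with $z\sim P$ and $w\sim P_0$. The ball of radius $r$ about the nominal distribution $P_0$ is
\[
\Pcal:=\{P\in\Mcal(\Rset^{N_x})\mid W_2(P,P_0)\le r\}.
\]
\end{defn}

From now on, $r>0$ and $P_0\in\Mcal(\Rset^{N_x})$ are arbitrary, and $M_0:=\E_{P_0}[ww^\top]$. Given $C\in\Sset^{N_x}$ with largest eigenvalue $\lambda$, define for $\gamma>\lambda$
\begin{gather*}
C_\gamma:=\gamma I-C\succ0,\qquad L_\gamma:=\gamma C_\gamma^{-1},\\
g(\gamma):=\gamma\big(r^2-\Tr(M_0)\big)+\gamma^2\Tr(M_0C_\gamma^{-1}).
\end{gather*}

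\begin{thm}[Strong Duality for Quadratic Objectives] \label{thm:dual} \rm
For every $C\in\Sset^{N_x}$,
\begin{equation} \label{eq:dual}
\sup_{P\in\Pcal}\E_P[w^\top Cw]=\inf\{g(\gamma)\mid\gamma\ge0,\ \gamma I\succ C\},
\end{equation}
and this value is finite.
\end{thm}

\begin{proof}
For $\gamma>\lambda$ and any vectors $z,w$,
\begin{align*}
&\|z-L_\gamma w\|_{C_\gamma}^2
=z^\top C_\gamma z-2\gamma z^\top w+\gamma^2w^\top C_\gamma^{-1}w\\
&\quad=\gamma\|z-w\|^2-z^\top Cz-\gamma\|w\|^2+\gamma^2w^\top C_\gamma^{-1}w.
\end{align*}
Hence every square-integrable random pair $(z,w)$ with $w\sim P_0$ satisfies
\begin{multline} \label{eq:gap}
g(\gamma)-\E[z^\top Cz]\\
=\gamma\big(r^2-\E\|z-w\|^2\big)+\E\|z-L_\gamma w\|_{C_\gamma}^2.
\end{multline}

\emph{Upper bound.} Let $P\in\Pcal$, $\gamma\ge0$, and $\gamma>\lambda$. Drop the last term of \eqref{eq:gap} and take the supremum over couplings of $P$ and $P_0$ to get
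\[
g(\gamma)-\E_P[z^\top Cz]\ge\gamma\big(r^2-W_2(P,P_0)^2\big)\ge0.
\]
This proves ``$\le$'' in \eqref{eq:dual}. Both feasible sets are nonempty, so both sides are finite.

\emph{Lower bound.} Fix $\eps>0$ and let $w\sim P_0$. Take a unit vector $v$ with $Cv=\lambda v$, choosing its sign so that $\lambda v^\top\E[w]\ge0$. For $\gamma>\lambda$, put
\begin{equation} \label{eq:curve}
z_\gamma:=L_\gamma w+\sqrt{\frac{\eps}{\gamma-\lambda}}\;v.
\end{equation}
With $z=z_\gamma$, the last term of \eqref{eq:gap} equals $\eps$. Since $L_\gamma$ is symmetric and $(L_\gamma-I)v=\lambda v/(\gamma-\lambda)$, the transport cost $h(\gamma):=\E\|z_\gamma-w\|^2$ is
\[
h(\gamma)=\Tr\big((L_\gamma-I)^2M_0\big)
+\frac{2\sqrt{\eps}\,\lambda v^\top\E[w]}{(\gamma-\lambda)^{3/2}}
+\frac{\eps}{\gamma-\lambda}.
\]
The three terms are continuous and nonnegative. All tend to zero as $\gamma\to\infty$, because $L_\gamma\to I$, and the third tends to infinity as $\gamma\downarrow\lambda$. Thus the continuous function $\min\{\gamma,\,r^2-h(\gamma)\}$ changes sign on $(\lambda,\infty)$, and so it has a zero there. At this zero,
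\[
\gamma\ge0,\qquad h(\gamma)\le r^2,\qquad\gamma\big(r^2-h(\gamma)\big)=0.
\]
The first relation makes $\gamma$ feasible in \eqref{eq:dual}, and the second puts the law of $z_\gamma$ in $\Pcal$. The third reduces \eqref{eq:gap} to $\E[z_\gamma^\top Cz_\gamma]=g(\gamma)-\eps$. As $\eps$ is arbitrary, ``$\ge$'' follows.
\end{proof}

The minimization in \eqref{eq:dual} is a convex program. Indeed, \eqref{eq:gap} shows that $g(\gamma)$ is the maximum over $z$ of $\E[z^\top Cz]+\gamma(r^2-\E\|z-w\|^2)$, which is affine in $\gamma$. The proof above made no use of this.

Theorem 2 of \cite{ayb} is the special case in which $P_0$ is absolutely continuous and $\lambda\neq0$. Those hypotheses serve there to exclude the boundary multiplier $\gamma=\lambda$, which abstract duality leaves open. The curve \eqref{eq:curve} always yields $\gamma>\lambda$, so singular matrices $C_\gamma$ never arise. For the same reason, what the trust-region literature calls the hard case \cite{more} needs no separate treatment.

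One could also shorten the proof in \cite{ayb} by specializing \cite{zhang} to quadratics, for which the interchange step is easy. That argument still needs concavity of the worst-case value, convex duality in the budget variable, and an examination of multipliers $\gamma\le\lambda$, and it exhibits no distribution. The moment route needs Gelbrich's inequality, a matrix duality result, and a realization step. In either case, the explicit formula for $h$ and one sign change replace all of these steps.

\subsection{Worst-Case Distribution Characterization}
Setting $\eps=0$ in \eqref{eq:curve} recovers \cite[Theorem 3]{ayb}.

\begin{thm}[Worst-Case Distribution] \label{thm:worst} \rm
Suppose that $\gamma^\star\ge0$ satisfies $\gamma^\star>\lambda$ and solves
\begin{equation} \label{eq:secular}
\Tr\big((L_\gamma-I)^2M_0\big)=r^2.
\end{equation}
Then the law of $L_{\gamma^\star}w$, with $w\sim P_0$, lies in $\Pcal$ and attains the supremum in \eqref{eq:dual}, and $\gamma^\star$ attains the infimum. Such a $\gamma^\star$ exists if $\lambda>0$ and $M_0\succ0$.
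\end{thm}

\begin{proof}
Let $z=L_{\gamma^\star}w$. Equation \eqref{eq:secular} says that $\E\|z-w\|^2=r^2$. So the law of $z$ lies in $\Pcal$, and both terms on the right of \eqref{eq:gap} vanish at $\gamma^\star$. Optimality of both follows from the upper bound in Theorem \ref{thm:dual}.

For existence, the left side of \eqref{eq:secular} is continuous on $(\lambda,\infty)$ and tends to zero as $\gamma\to\infty$. It is at least $\lambda^2v^\top M_0v/(\gamma-\lambda)^2$, with $v$ as above, and this tends to infinity as $\gamma\downarrow\lambda$. It therefore equals $r^2$ at some $\gamma^\star>\lambda>0$.
\end{proof}

\subsection{Semidefinite Programming Reformulation}
The remaining step is the standard one also used in \cite{ayb}. Recall the Schur complement test: if $Z\succ0$, the symmetric matrix $\left[\begin{smallmatrix}Y&V^\top\\V&Z\end{smallmatrix}\right]$ is positive definite (semidefinite) exactly when $Y-V^\top Z^{-1}V$ is.

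\begin{thm}[SDP Reformulation of the MROC Problem] \label{thm:sdp} \rm
Let $r>0$ and $P_0\in\Mcal(\Rset^{N_x})$. Problem \eqref{eq:mroc} is equivalent to the SDP
\begin{subequations} \label{eq:sdp}
\begin{align}
\inf\ \ &\gamma\big(r^2-\Tr(M_0)\big)+\Tr(X) \label{eq:obj}\\
\text{s.t.}\ \ &K\in\Kcal,\quad\gamma\ge0,\quad X\in\Sset_+^{N_x}, \nonumber\\
&\begin{bmatrix}\gamma I&(K-K^\star)^\top\\K-K^\star&D^{-1}\end{bmatrix}\succ0, \label{eq:lmi1}\\
&\begin{bmatrix}X&\gamma M_0^{1/2}&0\\\gamma M_0^{1/2}&\gamma I&(K-K^\star)^\top\\0&K-K^\star&D^{-1}\end{bmatrix}\succeq0. \label{eq:lmi2}
\end{align}
\end{subequations}
More precisely, for every fixed $K\in\Kcal$, the infimum in \eqref{eq:sdp} over $(\gamma,X)$ equals $\sup_{P\in\Pcal}\E_P[\Rcal(K,w)]$.
\end{thm}

\begin{proof}
Fix $K$ and let $C:=(K-K^\star)^\top D(K-K^\star)$. Eliminating the block $D^{-1}$ turns \eqref{eq:lmi1} and \eqref{eq:lmi2} into
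\[
C_\gamma\succ0,\qquad
\begin{bmatrix}X&\gamma M_0^{1/2}\\\gamma M_0^{1/2}&C_\gamma\end{bmatrix}\succeq0.
\]
Given the first condition, the second is equivalent to $X\succeq\gamma^2M_0^{1/2}C_\gamma^{-1}M_0^{1/2}$. This lower bound is positive semidefinite, so it is the feasible $X$ of least trace, and there \eqref{eq:obj} equals $g(\gamma)$. By Theorem \ref{thm:dual} and \eqref{eq:regret}, the infimum over $\gamma$ is the worst-case expected regret of $K$.
\end{proof}

Theorem 4 of \cite{ayb} assumes in addition that $K^\star\notin\Kcal$ and that $P_0$ is absolutely continuous. The first assumption gives $\lambda>0$ for every $K\in\Kcal$. The second gives $M_0\succ0$, since hyperplanes then have probability zero. By Theorem \ref{thm:worst}, the infimum over $(\gamma,X)$ is then attained for each $K$. Under these assumptions, a controller thus solves \eqref{eq:mroc} if and only if it is the $K$-component of a solution of \eqref{eq:sdp}. Without them the values still agree for every $K$, but the strict inequality \eqref{eq:lmi1} can prevent attainment, as happens for $\sigma=0$ in Section \ref{sec:example}.

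\section{Conclusion} \label{sec:concl}
The SDP reformulation of \cite{ayb}, its underlying duality formula, and its worst-case distribution all follow from the identity \eqref{eq:gap} and the curve \eqref{eq:curve}. The proof needs only finite second moments, so it also covers balls centered at empirical distributions, even when the sample second moment matrix is singular. It does use the quadratic transport cost and the absence of support constraints, since the affine maps in \eqref{eq:curve} need not preserve a prescribed support.

\begin{thebibliography}{99}

\bibitem{sabag} O. Sabag, G. Goel, S. Lale, and B. Hassibi, ``Regret-optimal controller for the full-information problem,'' in \emph{Proc. American Control Conference}, 2021, pp. 4777--4782.

\bibitem{goel} G. Goel and B. Hassibi, ``Regret-optimal estimation and control,'' \emph{IEEE Trans. Automatic Control}, vol. 68, no. 5, pp. 3041--3053, 2023.

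\bibitem{ayb} F. Al Taha, S. Yan, and E. Bitar, ``A distributionally robust approach to regret optimal control using the Wasserstein distance,'' in \emph{Proc. IEEE Conference on Decision and Control}, 2023, pp. 2768--2775. arXiv:2304.06783.

\bibitem{hajar} J. Hajar, T. Kargin, and B. Hassibi, ``Wasserstein distributionally robust regret-optimal control under partial observability,'' in \emph{Proc. Allerton Conference}, 2023. arXiv:2307.04966.

\bibitem{yanscherer} S. Yan and C. W. Scherer, ``Distributional robustness in output feedback regret-optimal control,'' arXiv:2508.10150, 2025.

\bibitem{kargin} T. Kargin, J. Hajar, V. Malik, and B. Hassibi, ``Infinite-horizon distributionally robust regret-optimal control,'' arXiv:2406.07248, 2024.

\bibitem{gao} R. Gao and A. Kleywegt, ``Distributionally robust stochastic optimization with Wasserstein distance,'' \emph{Mathematics of Operations Research}, vol. 48, no. 2, pp. 603--655, 2023.

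\bibitem{blanchet} J. Blanchet and K. Murthy, ``Quantifying distributional model risk via optimal transport,'' \emph{Mathematics of Operations Research}, vol. 44, no. 2, pp. 565--600, 2019.

\bibitem{zhang} L. Zhang, J. Yang, and R. Gao, ``A short and general duality proof for Wasserstein distributionally robust optimization,'' arXiv:2205.00362, 2022.

\bibitem{gelbrich} M. Gelbrich, ``On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces,'' \emph{Mathematische Nachrichten}, vol. 147, pp. 185--203, 1990.

\bibitem{kuhn} D. Kuhn, P. Mohajerin Esfahani, V. A. Nguyen, and S. Shafieezadeh-Abadeh, ``Wasserstein distributionally robust optimization: Theory and applications in machine learning,'' in \emph{Operations Research \& Management Science in the Age of Analytics}. INFORMS, 2019, pp. 130--166.

\bibitem{nylof} J. Nyl\"of, D. Kuhn, J. Lygeros, and G. Ferrari-Trecate, ``Optimality of affine policies in distributionally robust linear-quadratic control with temporally correlated noise,'' arXiv:2609.27653, 2026.

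\bibitem{nietert} S. Nietert and D. Kuhn, ``Regret-optimal Wasserstein-robust linear regression,'' arXiv:2610.42109, 2026.

\bibitem{more} J. J. Mor\'e and D. C. Sorensen, ``Computing a trust region step,'' \emph{SIAM J. Scientific and Statistical Computing}, vol. 4, no. 3, pp. 553--572, 1983.

\end{thebibliography}

\end{document}
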